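# How to Discount the Future in a Benefit Task System

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online algorithm for a benefit task system with lookahead $L$ sees the benefits of the current step and of the next $L$ steps. The discounting algorithm of Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko weights these steps geometrically, finds a plan of largest weighted benefit, and makes its first move. We ask which weights should be used.

For every $L\ge1$ there is a unique best vector of nonnegative weights, with the current step given weight one. Its competitive ratio is exactly $1/v_L^2<1+4/L$, where $v_0=0$, $v_{j+1}=(1+v_j^2)/2$ is the Cayley–Moser sequence of optimal stopping. As $L$ grows, the best weights approach a parabola. We also find the exact ratio of every nonincreasing log-concave discount, and show that the best geometric discount has ratio $1+\Theta(\log L/L)$ even on a farm with one server.

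If the algorithm may execute any fixed number of moves from each plan, the best ratio for even $L$ is exactly $1+2/L$. Both optimal algorithms improve on the deterministic bounds of Jayram et al. when $L\ge2$. Our lower bounds concern discounting algorithms, not arbitrary online algorithms.

## 1. INTRODUCTION

A hosting provider that moves a server between customers loses its use while it is reloaded, and must decide on such moves from a short forecast. Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko [4] abstracted this situation as a *benefit task system*. At each step the system moves to a state of its choice and earns a nonnegative benefit that depends on the move. An algorithm with lookahead $L$ knows the benefits of the current step and of the following $L$ steps. Its competitive ratio is the worst-case ratio of the offline optimum to its own total benefit.

Two deterministic algorithms are given in [4]. The *future discounting* algorithm gives weight $\alpha^{-i}$ to a benefit that is $i$ steps away, computes the best weighted plan, and executes one move of it. With the best $\alpha$, its ratio is at most $(1+1/L)(L+1)^{1/L}=1+\Theta(\log L/L)$. The *intermittent reset* algorithm has the asymptotically better guarantee $1+4/(L-7)$. Discounting nevertheless has much in its favor. It needs neither memory nor a clock, and it did better in the experiments of [4].

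The objective itself is undiscounted, so the weights are only a design parameter, and nothing requires them to be geometric. This raises the question studied here: *what is the best way to discount the future?*

| Discount | $L=2$ | $L=4$ | Exact competitive ratio |
|---|---|---|---|
| Best geometric (upper bound from [4]) | 2.598 | 1.869 | $(1+1/L)(L+1)^{1/L}$ |
| Linear | 2.571 | 1.840 | $(L+1)/(L+1-H_{L+1})$ |
| Optimal, one move per plan | 2.560 | 1.818 | $1/v_L^2$ |
| Optimal, any fixed number of moves per plan | 2 | 1.5 | $1+2/L$ for even $L$ |

**Table 1: Results for benefit task systems.** $H_n$ is the $n$th harmonic number.

### Our results

Let $w_i$ be the weight of a benefit $i$ steps away, with $w_0=1$ and $w_{L+1}=0$. If the weights are positive, nonincreasing and log-concave, then the fraction of the optimum that discounting loses in the worst case is exactly

$$\chi(w)=\sum_{i=0}^{L}\frac{(w_i-w_{i+1})^2}{w_i}.$$

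We then optimize over all nonnegative weights, monotone or not. Define

$$v_0=0,\qquad v_{j+1}=\frac{1+v_j^2}{2},$$

so that $v_1,v_2,v_3=\frac12,\frac58,\frac{89}{128}$. The unique best discount is

$$w^*=(1,\;v_L,\;v_Lv_{L-1},\;\dots,\;v_Lv_{L-1}\cdots v_1).$$

Its ratio is $1/v_L^2=1+4/(L+\ln L+O(1))$, and its limiting shape is $(1-i/L)^2$. For $L=1$ it is the algorithm of [4]. For every $L\ge2$ its ratio is below both deterministic bounds of [4], and it still needs no memory or clock.

Next we allow the algorithm to execute $m$ moves from each plan, for a fixed $m$. For even $L$, the optimum over all $w$ and $m$ is exactly $1+2/L$. It is attained by executing about half of each plan and discounting the rest linearly. For comparison, the optimal randomized ratio is $1+1/L$, and every deterministic algorithm has ratio above $1+1/L+1/(L^2+1)$ [4]. We do not determine the optimum over all deterministic algorithms.

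Our upper bounds apply to server farms of any size. The matching lower bounds use general task systems, and we do not determine the best discount for farms. We do show that the geometric bound is exact on one-server farms, and that $\chi(w)$ gives the loss there up to a factor of 4 for every nonincreasing log-concave discount.

### Related work

The closest work is [4], and we know of no published improvement of its deterministic bounds for benefit task systems. Its analysis compares each new plan with two alternatives: joining the offline solution immediately, and completing the previous plan. Our upper bound extends that argument to all intermediate joining times. Garg, Jayram and Narayanaswamy [3] apply discounting to Markov decision processes with uncertain forecasts.

Non-geometric discounts have been used in economic model predictive control. Müller and Grüne [8] observed that undiscounted replanning can postpone a good move forever. Schwenkel et al. proposed linear [10] and more general [9] discounts as a remedy. They proved that the error vanishes as the horizon grows, under dissipativity and controllability assumptions. The half-flat, half-linear shape of Section 3.3 is recommended in [9] on numerical grounds, with replanning at every step. These papers do not determine a worst-case optimal discount. Our lower bounds exploit the same postponement, which is also familiar from time-inconsistent planning [5].

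Chen et al. [2] study the number of moves executed per plan as a parameter in online convex optimization. Lin, Goel and Wierman [6] obtain ratio $1+O(1/L)$ for a class of non-convex cost minimization problems, using randomization.

The sequence $v_j$ is Moser's solution of a stopping problem of Cayley [7]. Minimizing $\chi$ turns out to be equivalent to a standard problem of sequential posted pricing. The logarithmic gap between geometric and optimal discounts corresponds to the gap between a single price and personalized prices, studied by Blumrosen and Holenstein [1]. We claim no novelty for that optimization.

**Organization.** Section 2 defines the model and the algorithms. Section 3 proves the upper bounds, and Section 4 the matching lower bounds. Section 5 treats the server farm with one server.

## 2. THE PROBLEM

**Benefit task systems.** An instance consists of finite state sets $U_0=\{s_0\},U_1,\dots,U_\tau$ and a nonnegative benefit for each pair in $U_t\times U_{t+1}$. In *step* $t$ the system moves from its state in $U_t$ to any state in $U_{t+1}$ and collects the benefit of that pair. With lookahead $L\ge1$, this move is chosen knowing steps $t,\dots,t+L$. We extend the instance to all integer times by single states and zero benefits.

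We write $ON$ and $OFF$ for the total online and optimal offline benefits, and $OFF_t$ for the offline benefit in step $t$. The *loss* of an algorithm is
$$\lambda=\sup\,(1-ON/OFF),$$
over instances with $OFF>0$. Its competitive ratio is $1/(1-\lambda)$.

**Server farms.** The web server farm problem of [4] is the special case in which states are allocations of servers to sites. With one server, each site offers a benefit in each step. The server collects it if it stays at that site during the step, and collects nothing if it moves. The server is initially unallocated.

**Discounting algorithms.** Fix an integer $1\le m\le L+1$ and a nonnegative vector $w=(w_0,\dots,w_L)$, called the *discount*. Put $w_i=0$ for $i>L$. A *plan* at time $t$ is a sequence of moves for steps $t,\dots,t+L$, starting from the current state. We refer to step $t+i$ as *position* $i$. A plan with benefits $b_0,\dots,b_L$ has *value* $\sum_i w_ib_i$.

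At each time divisible by $m$, the algorithm $A(w,m)$ finds a plan of largest value and executes its first $m$ moves. We require the executed positions to have positive weight, and scale $w$ so that $\min_{i<m}w_i=1$. We abbreviate $A(w,1)$ to $A(w)$. All our bounds hold for every rule for breaking ties.

A best plan is an offline optimum of the visible steps with rescaled benefits. It can therefore be found by dynamic programming or, for server farms, by minimum-cost flow [4].

A discount is *regular* if $1=w_0\ge w_1\ge\dots\ge w_L>0$ and the ratios $r_i=w_i/w_{i-1}$ are nonincreasing. These are the positive, nonincreasing, log-concave discounts.

## 3. DISCOUNTING ALGORITHMS FOR BENEFIT TASK SYSTEMS

In this section we prove a general guarantee and use it to design two discounts. The first is for $m=1$, and the second is for $m=L/2+1$.

### 3.1 A general guarantee

Whenever it replans, the algorithm could follow its previous plan for a while and then spend one step joining the offline solution. We choose the joining time at random, with a distribution that makes the contribution of the previous plan telescope.

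**Theorem 1.** *Suppose that $w_0=\dots=w_{m-1}=1$, that $w_0,\dots,w_L>0$, and that the ratios $R_j=w_{j+m}/w_j$ satisfy $1\ge R_0\ge\dots\ge R_L$. Then $A(w,m)$ collects at least $\gamma\cdot OFF$, where*

$$\gamma=\min_{0\le a<m}\ \sum_{\substack{1\le j\le L\\ j\equiv a\ (\mathrm{mod}\ m)}}w_j(1-R_{j-1}).$$

*Proof.* Let the algorithm also plan at negative multiples of $m$. Its moves before time 0 are forced, so this does not change its run. Let $b^t_0,\dots,b^t_L$ be the benefits of the plan chosen at time $t$. Its value is $E_t+S_t$, where
$$E_t=\sum_{i<m}b^t_i,\qquad S_t=\sum_{i=m}^{L}w_ib^t_i .$$
Here $E_t$ is the benefit actually collected before the next planning time.

Put $n=L+1-m$. At time $t$, the previous plan covers positions $0,\dots,n-1$. For $0\le u\le n$, consider following it for $u$ steps, moving at position $u$ to the state that the offline solution reaches in that step, and following the offline solution afterwards. Since benefits are nonnegative,

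$$E_t+S_t\ \ge\ \sum_{j<u}w_j\,b^{t-m}_{j+m}+\sum_{j>u}w_j\,OFF_{t+j}. \tag{1}$$

Set $R_{-1}=1$ and multiply (1) by $\pi_u=R_{u-1}-R_u\ge0$. Because $R_n=0$, these multipliers sum to 1. Moreover, $\sum_{u>j}\pi_u=R_j$ and $\sum_{u<j}\pi_u=1-R_{j-1}$. Summing over $u$ and using $w_jR_j=w_{j+m}$ gives

$$E_t+S_t\ \ge\ S_{t-m}+\sum_{j=1}^{L}w_j(1-R_{j-1})\,OFF_{t+j}.$$

Now sum over all multiples $t$ of $m$. Only finitely many terms are nonzero, and the terms $S_t$ cancel. What remains on the left is $ON$, and every offline benefit appears on the right with coefficient at least $\gamma$. ∎

### 3.2 The Cayley–Moser discount

**Corollary 2.** *If $w$ is regular, the loss of $A(w)$ is at most $\chi(w)$.*

*Proof.* Theorem 1 applies with $m=1$ and $R_j=r_{j+1}$. It gives

$$\gamma=\sum_{j=1}^{L}w_j(1-r_j)=\sum_{i=0}^{L}(w_i-w_{i+1})\frac{w_{i+1}}{w_i}=1-\chi(w),$$

where the last equality uses $\sum_i(w_i-w_{i+1})=1$. ∎

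This guarantee can also be written as $\sum_j r_1\cdots r_{j-1}\cdot r_j(1-r_j)$. That is the expected revenue from offering one item, at prices $r_1,\dots,r_L$ in turn, to buyers with independent uniform values in $[0,1]$. The next identity solves this pricing problem in the form we need. Put $c_j=1-v_j^2$, so that

$$c_0=1,\qquad v_{j+1}=1-\frac{c_j}{2},\qquad c_{j+1}=c_j-\frac{c_j^2}{4}. \tag{2}$$

In particular, the $c_j$ are positive and strictly decreasing, and the $v_j$ are strictly increasing.

**Lemma 3.** *If $x_0=0$ and $x_1,\dots,x_k>0$, then*

$$\sum_{i=1}^{k}\frac{(x_i-x_{i-1})^2}{x_i}=c_{k-1}x_k+\sum_{i=2}^{k}\frac{(x_{i-1}-v_{i-1}x_i)^2}{x_i}.$$

*Proof.* For $k=1$, both sides equal $x_1$. For the inductive step, put $r=x_{k-1}/x_k$. By (2),

$$c_{k-2}x_{k-1}+\frac{(x_k-x_{k-1})^2}{x_k}=x_k(1-2v_{k-1}r+r^2)=c_{k-1}x_k+x_k(r-v_{k-1})^2. \qquad ∎$$

The discount $w^*$ has ratios $r_i=v_{L+1-i}$, so it is regular. Taking $x_i=w^*_{L+1-i}$ and $k=L+1$ in Lemma 3 gives $\chi(w^*)=c_L$. Hence $A(w^*)$ has ratio at most $1/v_L^2$.

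To estimate this number, note that (2) implies $1/c_{j+1}=1/c_j+1/(4-c_j)$. Therefore

$$\frac1{v_L^2}=1+\Bigg(\sum_{j=0}^{L-1}\frac1{4-c_j}\Bigg)^{-1}<1+\frac4L. \tag{3}$$

The same recurrence gives first $c_j\le4/(j+4)$, and then $c_j=4/j+O(j^{-2}\log j)$. Thus the sum in (3) is $(L+\ln L)/4+O(1)$. Also $v_j=1-2/j+O(j^{-2}\log j)$, so $w^*_{\lfloor xL\rfloor}\to(1-x)^2$ for each fixed $0\le x<1$.

Small integer weights are almost as good. The discount proportional to $(L+1-i)(L+2-i)$ is regular, and direct summation gives
$$\chi=\frac{4(L+2-H_{L+2})}{(L+1)(L+2)}.$$
By induction, $H_n\ge3n/(n+2)$. Hence $\chi\le4/(L+4)$, and this discount also has ratio at most $1+4/L$.

### 3.3 The trapezoidal discount

For even $L$, let $m=L/2+1$ and

$$w_j=\min\Big\{1,\frac{2m-1-j}{m}\Big\},\qquad 0\le j\le L.$$

For example, when $L=2$ the algorithm maximizes $b_0+b_1+b_2/2$ and executes two moves.

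**Theorem 4.** *For even $L$, this algorithm has competitive ratio at most $1+2/L$.*

*Proof.* Here $R_j=\max\{0,(m-1-j)/m\}$, so Theorem 1 applies. The coefficient $w_j(1-R_{j-1})$ is $j/m$ for $1\le j<m$, and $(2m-1-j)/m$ for $m\le j\le L$.

A residue $a\ne0$ therefore receives $a/m+(m-1-a)/m=(m-1)/m$. The residue 0 receives $(m-1)/m$ from $j=m$. The ratio is at most $m/(m-1)=1+2/L$. ∎

## 4. LOWER BOUNDS FOR DISCOUNTING ALGORITHMS

In this section we show that each of the two algorithms is optimal in its class. Throughout, $\lambda$ is the loss of $A(w,m)$, and $w$ is not assumed to be monotone.

### 4.1 A system that rewards postponement

We build a system with a good state $G$, a home state $H$, and a detour that starts at $H$ and has some losses along it. Moving to $G$ wastes a whole step. Staying at $H$ costs a toll, but pushes the losses of the detour further into the future. The algorithm always plans to take the detour next time, and so pays the toll forever.

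**Lemma 5.** *Let $(o_t)$ be a sequence of period $m$ with $o_t\ge1$. Let $0\le\ell_j\le o_j$ for $0\le j\le L$, and suppose that*

$$\sum_{j<u}w_j\ell_j+w_uo_u\ge1\qquad\text{for all }0\le u\le L+1. \tag{4}$$

*Then*

$$\lambda\ \ge\ \frac{1-\sum_jw_{j+m}\ell_j}{o_0+\dots+o_{m-1}}.$$

*Proof.* We may assume that the numerator is positive. Choose a toll $z\ge0$ smaller than it, and an index $a<m$ with $w_a=1$.

The states are $G$, $H=D_0$, and $D_1,\dots,D_{L+1}$, and the initial state is $H$. In step $t$, the following moves are *listed*:

- $G\to G$, with benefit $o_t$.
- $H\to H$, with benefit $o_t-z$ if $t\equiv a\pmod m$, and $o_t$ otherwise.
- $D_j\to D_{j+1}$ for each $0\le j\le L$ with $j\equiv t\pmod m$, with benefit $o_t-\ell_j$.

All other moves have benefit zero.

Suppose that the algorithm is at $H$ at a planning time, and that at least $L+1$ steps remain. Maximizing the value of a plan is the same as minimizing its *cost* $\sum_iw_i(o_i-b_i)$, all of whose terms are nonnegative. Staying at $H$ for $m$ steps and then following the detour costs
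$$z+\sum_jw_{j+m}\ell_j<1.$$

We claim that every plan that leaves $H$ at a position below $m$ costs at least 1. If it leaves by an unlisted move at position $u<m$, that move costs $w_uo_u\ge1$. Otherwise it enters the detour at position 0. Let $u$ be the position of its first unlisted move, with $u=L+1$ if there is none. Its cost is then at least the left side of (4).

Thus the algorithm stays at $H$ until the last $O(L)$ steps, collecting $o_0+\dots+o_{m-1}-z$ per period. Offline, one can move to $G$ in the first step and then collect $o_0+\dots+o_{m-1}$ per period. Let the length of the instance tend to infinity, and then let $z$ tend to the numerator. ∎

For example, take $L=2$, $m=1$ and $w^*=(1,\frac58,\frac5{16})$. Let $G$ pay 1 and let the detour pay $\frac58,\frac12,0$. Every plan that leaves $H$ at once has value at most $\frac{15}{16}$. If $H$ pays slightly more than $\frac{25}{64}$, waiting for one step and then taking the detour is better.

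We now choose a detour for an arbitrary discount. Let
$$\bar w_j=\min\{1,w_0,\dots,w_j\},$$
with $\bar w_j=1$ for negative $j$. Thus $\bar w_j=1$ for $j<m$, and $\bar w_{L+1}=0$.

Define indices backwards, starting from $j_0=L+1$. As long as $\bar w_{j_k}<1$, let $q$ be the least index with $w_q=\bar w_{j_k}$. Then $m\le q\le j_k$, and we set $j_{k+1}=q-m$. The process stops at some $j_K\ge0$ with $\bar w_{j_K}=1$. Writing $x_k=\bar w_{j_k}$, we have

$$0=x_0<x_1<\dots<x_K=1,$$

and, for $1\le k\le K$,

$$j_k\le L+1-km,\qquad w_{j_k}\ge x_k,\qquad w_{j_k+m}=x_{k-1}. \tag{5}$$

**Lemma 6.** *For every $w$ and $m$,*

$$m\lambda\ \ge\ \sum_{k=1}^{K}\frac{(x_k-x_{k-1})^2}{x_k}. \tag{6}$$

*Consequently, for every integer $k\ge1$,*

$$m\lambda\ \ge\ c_{k-1}\,\bar w_{L+1-km}. \tag{7}$$

*Proof.* Take $o_t=1$. For $1\le k\le K$, put $\ell_{j_k}=(x_k-x_{k-1})/w_{j_k}$, which lies in $[0,1]$ by (5). Put $\ell_j=0$ at all other indices.

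To verify (4) for a given $u$, let $k$ be largest with $j_k\ge u$. Then $\sum_{j<u}w_j\ell_j=1-x_k$, while $w_u\ge\bar w_{j_k}=x_k$. By (5),

$$\sum_jw_{j+m}\ell_j\ \le\ \sum_{k=1}^K\frac{x_{k-1}(x_k-x_{k-1})}{x_k}=1-\sum_{k=1}^K\frac{(x_k-x_{k-1})^2}{x_k}.$$

Lemma 5 now gives (6).

If $k\le K$, then by Lemma 3 the first $k$ terms of (6) sum to at least $c_{k-1}x_k$, and $x_k\ge\bar w_{L+1-km}$ by (5). If $k>K$, the whole sum is at least $c_{K-1}\ge c_{k-1}$. This proves (7). ∎

### 4.2 One move per plan

**Theorem 7.** *For every regular discount $w$, the loss of $A(w)$ on benefit task systems is exactly $\chi(w)$.*

*Proof.* When $m=1$ and $w$ is nonincreasing, the numbers $x_0,\dots,x_K$ are precisely the distinct values among $w_0,\dots,w_{L+1}$. The right side of (6) is therefore $\chi(w)$. Corollary 2 gives the reverse inequality. ∎

For $w_i=\alpha^{-i}$ with $\alpha>1$, the resulting ratio is $\alpha^{L+1}/(\alpha^L-1)$, which is the upper bound proved in [4]. For the linear discount $w_i=1-i/(L+1)$, the loss is $H_{L+1}/(L+1)$. So linear discounting does not remove the logarithm either.

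**Theorem 8.** *Let $L\ge1$. For every nonnegative $w$ with $w_0=1$, the competitive ratio of $A(w)$ on benefit task systems is at least $1/v_L^2$. Equality holds if and only if $w=w^*$.*

*Proof.* By (5), $K\le L+1$. Inequality (6) and Lemma 3 give $\lambda\ge c_{K-1}\ge c_L$, which is the claimed bound. Section 3.2 shows that $w^*$ attains it.

Conversely, suppose that $\lambda=c_L$. Then $K=L+1$, and so $j_k=L+1-k$ for every $k$. Hence $\bar w$ is strictly decreasing on $0,\dots,L+1$, which forces $w_{L+1-k}=x_k$. All the squares on the right side of Lemma 3 must also vanish. Thus $x_{k-1}=v_{k-1}x_k$ for every $k$, that is, $w=w^*$. ∎

### 4.3 Several moves per plan

For general $m$ we need one more fact: the weights of a good algorithm cannot fall quickly just after the executed positions.

**Lemma 9.** *For $1\le j\le L+2-m$, we have $w_{m-1+j}\ge1-j\lambda$.*

*Proof.* Put $q=m-1+j$ and $\beta=w_q/w_{m-1}+\epsilon$, where $\epsilon>0$. Use two states, $G$ and $H$. In step $m-1$, every move into $H$ earns $\beta$. Staying at $G$ earns 1 in each of steps $m,\dots,q$. Staying at $H$ earns 1 in each of steps $m,\dots,q-1$. All other benefits are zero.

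At time 0, a plan that does not collect $\beta$ has value at most $\sum_{i=m}^qw_i$. Collecting $\beta$ and staying at $H$ has strictly larger value. So the algorithm is at $H$ at time $m$, and from there it can collect at most $j-1$ of the remaining $j$ steps.

Since $OFF\ge j$ and $w_{m-1}\ge1$, we get $j\lambda\ge1-\beta\ge1-w_q-\epsilon$. Let $\epsilon\to0$. ∎

**Theorem 10.** *For even $L$, the smallest competitive ratio of an algorithm $A(w,m)$ on benefit task systems is exactly $1+2/L$.*

*Proof.* Put $N=L+2$. By Theorem 4, it suffices to show that $\lambda\ge2/N$ for every $w$ and $m$. Suppose that $\lambda<2/N$. Lemma 9 then gives

$$\bar w_{m-1+j}\ge1-\frac{2j}N\qquad(0\le j\le N-m). \tag{8}$$

In each of four ranges of $m$ we derive the contradiction $\lambda\ge2/N$.

1. **$m\ge N/2$.** Apply Lemma 9 with $j=N-m$. Since $w_{L+1}=0$, it gives $\lambda\ge1/(N-m)\ge2/N$.

2. **$3N/8<m<N/2$.** Put $d=N-2m$. Then $1\le d<m$ and $4d<N$. Since $N$ is even, $N\ge4d+2$.

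   For $1\le j\le d$, set $o_t=N/(N-2j)$ when $t\equiv j-1\pmod m$. Set $o_t=1$ on the other residues. Let $n=L+1-m=m-1+d$. By (8) and the normalization of $w$, we have $w_uo_u\ge1$ for all $u\le n$.

   Take $\ell_n=o_n$, and $\ell_j=0$ for $j\ne n$. Then (4) holds, and $\sum_jw_{j+m}\ell_j=0$. Furthermore,
   $$\sum_{t=0}^{m-1}o_t=m+\sum_{j=1}^d\frac{2j}{N-2j}\le m+\frac{d(d+1)}{N-2d}\le m+\frac d2=\frac N2 .$$
   Lemma 5 gives $\lambda\ge2/N$.

3. **$3N/10\le m\le3N/8$.** Inequality (7) with $k=2$ gives $m\lambda\ge\frac34\bar w_{m-1+(N-3m)}$. If $m\ge N/3$, then $m\lambda\ge\frac34\ge2m/N$. Otherwise, (8) and $m\ge3N/10$ give
   $$m\lambda\ge\frac34\Big(\frac{6m}N-1\Big)\ge\frac{2m}N .$$

4. **$m<3N/10$.** Let $k=\lceil N/m\rceil-1\ge3$. Then $L+1-km<m$, so (7) gives $m\lambda\ge c_{k-1}$. If $k=3$, we have $c_2=39/64>3/5>2m/N$.

   For $k\ge4$, we claim that $c_{k-1}\ge2/k$. The base case is $c_3=8463/16384>1/2$. Since $x-x^2/4$ is increasing on $[0,1]$, the inductive step is $c_k\ge2/k-1/k^2\ge2/(k+1)$. As $k<N/m$, we again get $m\lambda>2m/N$. ∎

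An algorithm can ignore its last step of lookahead. For odd $L\ge3$, the optimum in this class therefore lies between $1+2/(L+1)$ and $1+2/(L-1)$.

## 5. SPECIAL CASES

In this section we consider $A(w)$ on a farm with one server. The system of Lemma 5 is not such a farm, since it lets the algorithm branch onto the detour without wasting a step. We give two other constructions, the first for geometric discounts and the second for all regular discounts.

### 5.1 One server and geometric discounts

**Theorem 11.** *Let $w_i=\alpha^{-i}$ with $\alpha>1$. On farms with one server and arbitrarily many sites, the competitive ratio of $A(w)$ is exactly $\alpha^{L+1}/(\alpha^L-1)$.*

*Proof.* The upper bound is in [4], and also follows from Corollary 2. For the lower bound, fix $0<\epsilon<1$ and choose $x>\alpha$ with $(1-\epsilon)(x/\alpha)^L<1$.

For $0\le t\le T$, site $D_t$ offers $x^q$ in each step $q=t+1,\dots,t+L$. Site $G$ offers $(1-\epsilon)x^q$ in each step $q=1,\dots,T+L+1$. All other benefits are zero.

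We show by induction that at each time $t\le T$ the server moves to $D_t$. It is either unallocated or at $D_{t-1}$, so every plan earns zero in at least one position. The largest weighted benefit at position $i$ is at most $x^t(x/\alpha)^i$, which strictly increases with $i$. Moving to $D_t$ and staying there attains this bound in all positions except 0. Any plan that earns zero in a later position is therefore worse. The only other plan that misses just position 0 goes to $G$, and it is worse too.

At times $T<t\le T+L$ the server stays at $D_T$. Compared with staying throughout, leaving at once loses $x^t$ in value. It can gain only in step $T+L+1$, and the weighted gain is at most $(1-\epsilon)(x/\alpha)^Lx^t<x^t$.

Hence $ON=\sum_{q=T+1}^{T+L}x^q$, whereas $OFF\ge(1-\epsilon)\sum_{q=1}^{T+L+1}x^q$. As $T\to\infty$, the quotient of these expressions tends to $(1-\epsilon)x^{L+1}/(x^L-1)$. Let $\epsilon\to0$, which forces $x\to\alpha$. ∎

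### 5.2 One server and regular discounts

Here we imitate the detour by sites that refund half the cost of moving to them.

**Theorem 12.** *Let $w$ be regular. On farms with one server and arbitrarily many sites, the loss $\lambda'$ of $A(w)$ satisfies $\chi(w)/4\le\lambda'\le\chi(w)$.*

*Proof.* The upper bound is Corollary 2. Write $p_i=w_i-w_{i+1}$ and $\chi=\chi(w)$.

We use two instances. In both, site $G$ offers 1 and site $H$ offers $1-z$ in every step from step 2 on. The only earlier benefit is offered by $H$ in step 1, and is a constant large enough to bring the server there. If the algorithm then stays at $H$ until the last $O(L)$ steps of an arbitrarily long instance, then $\lambda'\ge z$. We compare plans by their cost $\sum_iw_i(1-b_i)$.

The first instance has no other sites. Leaving $H$ at once costs at least 1, while staying throughout costs $z\sum_iw_i$. Hence $\lambda'\ge1/\sum_iw_i$. If $p_1>0$, regularity gives
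$$\sum_{i\ge1}w_i\le\frac{w_1}{1-w_2/w_1}\le\frac1{p_1}.$$
Therefore

$$\lambda'\ge\frac{p_1}{1+p_1}\ge\frac{p_1}2, \tag{9}$$

and this is trivial if $p_1=0$.

The second instance has an additional site $D_t$ for each $t\ge2$. It offers $1-p_i/(2w_i)$ in step $t+i$, for $1\le i\le L$, together with a *bonus* of $1/2$ in step $t+1$. It offers nothing in other steps.

Suppose that the server is at $H$ at time $t$. A plan that collects a bonus at position $u+1$ earns zero at position $u$. Credit that bonus, whose weighted value is $w_{u+1}/2\le w_u/2$, to position $u$. After this change every position has nonnegative cost, and a move between sites at position $u$ costs at least $w_u/2$.

Consider a plan that leaves $H$ at once. If it collects no bonus at position 1, it costs at least 1. Otherwise it goes to $D_t$ and next moves at some position $u\ge2$, with $u=L+1$ if it never does. Its cost is again at least

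$$1-\frac{w_1}2+\sum_{i=1}^{u-1}\frac{p_i}2+\frac{w_u}2=1.$$

On the other hand, staying at $H$ for one step, moving to $D_{t+1}$ and remaining there costs

$$z+w_1-\frac{w_2}2+\sum_{i=1}^L\frac{w_{i+1}p_i}{2w_i}
=z+1-p_0+\frac{p_0^2}2-\frac{\chi-p_1}2
\le z+1-\frac{\chi-p_1}2 .$$

So the algorithm stays at $H$ whenever $0\le z<(\chi-p_1)/2$, and $\lambda'\ge(\chi-p_1)/2$. Averaging this inequality with (9) gives $\lambda'\ge\chi/4$. ∎

In particular, on one-server farms the best geometric discount and the linear discount both lose a $\Theta(\log L/L)$ fraction of the optimum, while $w^*$ loses $\Theta(1/L)$.
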